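# Qualitative Proofs of Security for Bounded-Round Search Games: Completeness from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The formulas $\mathit{true}\to\psi$ of first-order conditional logic are given a computational semantics. Symbols denote arbitrary polynomial-time algorithms, nonces are independent random strings, and quantifiers range over efficient adversaries with restricted views. The resulting statements describe search games with a bounded number of rounds. A system of four rules, one of which expresses rewinding, is shown to be sound. For recursively enumerable sets of assumptions, and with no built-in equality, it is complete if and only if one-way functions exist. If equality is identity of strings, two further axioms give a system that is unconditionally complete for the entailments that hold relative to every oracle. Every proof in either system can be converted to a concrete security bound. By contrast, once a single indistinguishability assumption is allowed, entailment is not recursively enumerable, and it depends on whether errors must be negligible or merely tend to 0.

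## 1 Introduction

A proof of security shows that every implementation meeting certain assumptions has a certain property. There are two things that one would like from a logic for such proofs. If there is a proof, it should yield a concrete bound on the probability of an attack. If there is none, there should be an efficient implementation that meets the assumptions, together with an efficient attack on it.

Halpern (2008) proposed using first-order conditional logic, reading $\varphi\to\psi$ as saying that the probability of $\psi$ given $\varphi$ tends to 1 super-polynomially. He showed that this reading has the same logic as $\epsilon$-semantics, where any rate of convergence is allowed, so that the axioms of Friedman, Halpern, and Koller (2000) remain complete. He also showed how to turn proofs in a universal fragment into quantitative ones. His models, however, are arbitrary sequences of probability measures. They have no notion of running time, of what an adversary has seen, or of independent sampling. A countermodel is therefore not an attack.

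Many logics do have these notions, and are sound for them (Datta et al. 2005; Impagliazzo and Kapron 2006; Bana and Comon-Lundh 2012, 2014). Some also give concrete bounds (Datta et al. 2015; Baelde et al. 2024). Much less is known about completeness. The symbolic attacker of Bana and Comon-Lundh is called computationally complete because it covers all computational attacks, which is soundness in our terms. As Koutsos (2018) points out, a symbolic attack need not be a computational one. Micciancio and Warinschi (2004) prove completeness for the logic of encrypted expressions of Abadi and Rogaway (2002), which concerns one primitive and passive adversaries. Antoine and Baelde (2025) axiomatize propositional logics of overwhelming truth, and Bana and Okada (2026) develop a first-order semantics for it. We know of no earlier result that produces efficient countermodels for arbitrary assumptions about interactive adversaries.

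We prove such a result here for *search games*. In these games a challenger chooses nonces and exchanges a fixed number of messages with an adversary, who should almost never be able to falsify a given condition. One-wayness, collision resistance, soundness of identification schemes, and authentication with a bounded number of sessions all have this form. The symbols are uninterpreted, so whatever is needed about an algorithm must be stated as an assumption. There are three main results.

The first is a completeness theorem (Theorem 3.7). Suppose that one-way functions exist, that the set of assumptions is recursively enumerable (r.e.), and that equality is treated as an ordinary predicate. Then either the goal is provable using four simple rules, or there is a polynomial-time implementation in which all the assumptions hold and the goal is broken with constant probability. No oracle or trusted setup is involved. The hypothesis is also necessary: if there are no one-way functions, the system is incomplete (Theorem 3.8).

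The second deals with equality as identity of strings. Here we get completeness with no cryptographic hypothesis, for entailments that hold relative to all oracles (Theorem 3.9). In both settings, the super-polynomial semantics and $\epsilon$-semantics agree. Moreover, every valid entailment has a black-box reduction that runs the adversary a constant number of times and gives an explicit bound (Theorem 3.10). That bound may have to involve a root of the error in the assumptions, so no system that only adds up errors can be complete.

The third shows that the restriction to search games matters. If we allow the single assumption that $f(r)$ is indistinguishable from a nonce $r$, then no sound and complete effective proof system exists, and the two semantics differ (Theorem 4.2). Koutsos (2018) remarks informally that a complete axiomatization of indistinguishability is unrealistic. Our result is unconditional and uses only ground formulas.

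The proofs draw on several known ideas. Representing the adversary by function symbols follows Bana and Comon-Lundh. The rewinding rule isolates the inequality behind the forking and reset lemmas (Pointcheval and Stern 2000; Bellare and Palacio 2002). To build an implementation, we first give a symbolic countermodel a finite description, using Ramsey's theorem as in (Ehrenfeucht and Mostowski 1956). We then use append-only signatures (Kiltz et al. 2005) to force every efficient adversary to behave symbolically. The oracle construction uses random encodings, as in Shoup's (1997) generic groups. The resulting dichotomy is similar in spirit to Riis's (2001) gap theorem in proof complexity. For the general relationship between relativizing and black-box reductions, see (Reingold, Trevisan, and Vadhan 2004).

Section 2 gives the syntax and semantics. Section 3 gives the rules, the completeness theorems, and the conversion to concrete bounds. Section 4 treats indistinguishability.

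## 2 A Computational Conditional Logic

Fix a finite vocabulary $\mathcal T$ of function and predicate symbols, where constants are function symbols of arity 0. There are two kinds of variables: *nonces* and *adversary variables*. A *statement* has the form
$$G\;=\;\forall y_1\triangleleft s_1\ \ldots\ \forall y_m\triangleleft s_m\ (\mathit{true}\to\psi),\qquad m\ge0 .$$
Here $y_1,\dots,y_m$ are distinct adversary variables, $s_i$ is a finite list of terms in nonces and $y_1,\dots,y_{i-1}$, and $\psi$ is a quantifier-free formula in nonces and $y_1,\dots,y_m$. The quantifier $\forall y\triangleleft s$ is read "for every $y$ that an efficient adversary can produce once it has also seen $s$". We omit $\triangleleft s$ if $s$ is empty, and write $\Rightarrow$ for material implication. Like Datta et al. (2015), we use only conditionals whose antecedent is $\mathit{true}$.

An *implementation* $I$ assigns to each symbol a deterministic polynomial-time algorithm. Its inputs are the security parameter $1^n$ and the appropriate number of strings. It returns a string for a function symbol and a truth value for a predicate symbol. An *adversary* is an interactive probabilistic machine whose total running time is bounded by a polynomial in $n$.

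Given $I$, an adversary $A$, and $n$, the statement $G$ describes an experiment. The nonces are chosen independently and uniformly from $\{0,1\}^n$. In round $i$, the values of the terms in $s_i$, which we call *messages*, are sent to $A$. Its *reply* becomes the value of $y_i$. The *advantage* $\mathrm{Adv}_G(A,n)$ is the probability that $\psi$ is false at the end. A challenger that branches on quantifier-free tests can be described by one statement for each branch, with the branch condition as a hypothesis in $\psi$.

A function of $n$ is *negligible* if it is $O(n^{-c})$ for every $c$. As in (Halpern 2008), there are two semantics:

- $I\models G$ if $\mathrm{Adv}_G(A,n)$ tends to 0 for every adversary $A$;
- $I\models^{sp}G$ if $\mathrm{Adv}_G(A,n)$ is negligible for every adversary $A$.

If $\Delta$ is a set of statements, then $\Delta\models G$ means that $I\models G$ whenever $I\models H$ for all $H\in\Delta$. We define $\Delta\models^{sp}G$ in the same way.

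Except where we say otherwise, $=$ is a predicate symbol like any other. Its axioms can be put in $\Delta$, but an implementation may represent equal values by different strings. An implementation is *exact* if $=$ denotes identity of strings. In the semantics *relative to an oracle*, all the algorithms and adversaries have access to that oracle.

One-way functions are meant in the usual sense: they are computable in polynomial time, and every probabilistic polynomial-time inverter succeeds with negligible probability.

## 3 Axioms and Completeness

### 3.1 Qualitative Reasoning

Fix a goal $G$ as above, with nonces $r_1,\dots,r_k$. By adding an unused nonce, we can assume that $k\ge1$. Let $\mathcal T^*$ extend $\mathcal T$ by function symbols $a_1,\dots,a_m$, which stand for the replies of an adversary attacking $G$. Let $\psi^*$ be the result of substituting $a_i(s_1,\dots,s_i)$ for $y_i$ in $\psi$, for $i=m,\dots,1$ in turn. A term or quantifier-free formula over $\mathcal T^*$ is *ground* if its only variables are nonces.

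**Definition 3.1:** An *instance* of $H=\forall y_1\triangleleft u_1\ldots\forall y_l\triangleleft u_l\,(\mathit{true}\to\theta)$ is obtained as follows. First rename the nonces of $H$ injectively. Then choose ground terms $t_1,\dots,t_l$, where $t_i$ is built by applying function symbols of $\mathcal T^*$ to

- the terms in $u_1,\dots,u_i$, with $t_1,\dots,t_{i-1}$ substituted for $y_1,\dots,y_{i-1}$, and
- nonces that do not occur in the renamed $H$.

The instance is $\theta[y_1/t_1,\dots,y_l/t_l]$. ∎

Thus $t_i$ may use a nonce of $H$ only through the messages sent so far. The set of instances is closed under injective renaming of nonces.

For ground $\theta$, the judgment $\Delta\hookrightarrow\theta$ says that $\theta$ almost always holds, given $\Delta$. The rules are these.

**INST.** $\Delta\hookrightarrow\theta$, if $\theta$ is an instance of a statement in $\Delta$.

**PROP.** From $\Delta\hookrightarrow\theta_1,\dots,\Delta\hookrightarrow\theta_q$, where $q\ge0$, infer $\Delta\hookrightarrow\theta$, if $\theta_1\wedge\dots\wedge\theta_q\Rightarrow\theta$ is a propositional tautology.

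**FORK.** From $\Delta\hookrightarrow\theta\vee\theta'$ infer $\Delta\hookrightarrow\theta$, if $\theta'$ results from $\theta$ by replacing some of its nonces, throughout, by distinct nonces not occurring in $\theta$.

**GEN.** From $\Delta\hookrightarrow\psi^*$ infer $G$.

We write $\Delta\vdash G$ if $G$ can be derived. PROP combines the familiar rules AND and RW. FORK says that if two runs sharing some of their randomness almost never both fail, then one run almost never fails.

For example, consider a three-move identification scheme with public key $pk(r)$, random challenge $c$, and verification predicate $V$. The goal is
$$\forall y_1\triangleleft pk(r)\ \forall y_2\triangleleft c\ (\mathit{true}\to\neg V(pk(r),y_1,c,y_2)).$$
Assume that nonces differ, that a witness for the public key is hard to find, and that two accepting conversations yield a witness:
$$\mathit{true}\to c\ne c',\qquad \forall y\triangleleft pk(r)\,(\mathit{true}\to\neg W(pk(r),y)),$$
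$$\forall y_1\ldots\forall y_6\,\big(\mathit{true}\to(V(y_1,y_2,y_3,y_4)\wedge V(y_1,y_2,y_5,y_6)\wedge y_3\ne y_5\Rightarrow W(y_1,\mathit{ext}(y_1,\dots,y_6)))\big).$$
Write $p$ for $pk(r)$. Instantiate the third assumption with $p,\ a_1(p),\ c,\ a_2(p,c),\ c',\ a_2(p,c')$, and the second with $\mathit{ext}$ applied to these terms. PROP gives $\psi^*\vee\psi^*[c/c']$. FORK and GEN finish the proof.

To prove soundness, fix $I$, an adversary $A$ for $G$, and $n$. Choose a single random tape $\omega$ for $A$. Interpret $a_i$ as the function giving the $i$th reply of $A$, run with tape $\omega$, to the messages that are its arguments. Let $\mathrm{err}(\theta)$ be the probability, over $\omega$ and the nonces, that $\theta$ is false. Then $\mathrm{err}(\psi^*)=\mathrm{Adv}_G(A,n)$.

**Lemma 3.2:**

*(a) If $\theta$ is an instance of $H$, there is an adversary $B$ such that $\mathrm{err}(\theta)=\mathrm{Adv}_H(B,n)$ for all $n$. It uses $A$ and the algorithms of $I$ only as subroutines, a constant number of times.*

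*(b) In PROP, $\mathrm{err}(\theta)\le\sum_j\mathrm{err}(\theta_j)$.*

*(c) In FORK, $\mathrm{err}(\theta)^2\le\mathrm{err}(\theta\vee\theta')$.*

*Hence $\Delta\vdash G$ implies both $\Delta\models G$ and $\Delta\models^{sp}G$, with or without an oracle.*

**Proof:** For (a), $B$ chooses $\omega$ and values for the nonces of the second kind in Definition 3.1. In round $i$ it evaluates $t_i$ from these values and the messages it has received. The whole experiment is a fixed composition of polynomial-time functions, so $B$ can be given a polynomial time bound. Part (b) is the union bound.

For (c), condition on $\omega$ and the nonces that are not replaced. The events $\neg\theta$ and $\neg\theta'$ are then independent and have the same probability $p$. Thus $\mathrm{err}(\theta\vee\theta')=E[p^2]\ge E[p]^2=\mathrm{err}(\theta)^2$.

Finally, the functions tending to 0 are closed under sums and square roots, and so are the negligible functions. ∎

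For completeness, we start with a symbolic countermodel. Let $X$ be the set of nonces $r_{i,j}$ with $1\le i\le k$ and $j\ge1$, where $r_{i,1}=r_i$. For $\mathbf j=(j_1,\dots,j_k)$, let $\psi^*_{\mathbf j}$ be $\psi^*$ with each $r_i$ replaced by $r_{i,j_i}$. Let $\Phi$ consist of all the instances over $X$ of statements in $\Delta$, together with all the formulas $\neg\psi^*_{\mathbf j}$.

**Lemma 3.3:** *If $\Delta\nvdash G$, then some truth assignment $v$ to the ground atoms over $X$ satisfies $\Phi$.*

**Proof:** Suppose not. By propositional compactness, INST and PROP derive
$$\Gamma(N_1,\dots,N_k)=\bigvee_{j_1\le N_1,\dots,j_k\le N_k}\psi^*_{\mathbf j}$$
for some powers of two $N_1,\dots,N_k$. Suppose that $N_i=2N$, and let $\theta$ be the corresponding disjunction with $N$ in place of $N_i$. Then $\Gamma(N_1,\dots,N_k)$ is propositionally equivalent to $\theta\vee\theta'$, where $\theta'$ replaces $r_{i,j}$ by $r_{i,N+j}$ for all $j\le N$. So FORK derives $\theta$. Repeating this, we derive $\Gamma(1,\dots,1)=\psi^*$, and hence $G$, a contradiction. ∎

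There are two obstacles to turning $v$ into an implementation. It need not be computable, and it says nothing about adversaries that do more than build terms. The next two lemmas address these in turn.

The *depth* of a nonce is 0, that of a constant is 1, and that of any other term is one more than the greatest depth of its arguments. Suppose that $\Delta$ is r.e. Let $\Phi_d\subseteq\Phi$ consist of all the formulas $\neg\psi^*_{\mathbf j}$, together with those instances of the statements enumerated in the first $d$ steps in which every $t_i$ has depth at most $d$.

Two ground formulas over $X$ have the same *shape* if one results from the other by applying a strictly increasing map to the second indices that occur in it. The set $\Phi_d$ is closed under such maps. Its formulas have bounded size, so they have finitely many shapes, and these can be computed from $d$. A *$d$-template* assigns truth values to the shapes of the atoms occurring in $\Phi_d$, in such a way that all of $\Phi_d$ is true when each atom gets the value of its shape. It is a finite table, and it is decidable whether a given table is a $d$-template.

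**Lemma 3.4:** *If $\Delta$ is r.e. and $\Delta\nvdash G$, there is a $d$-template for every $d$.*

**Proof:** Take $v$ from Lemma 3.3. A shape of atom with $e$ distinct second indices determines one atom for each set of $e$ positive integers. Color that set by the value of the atom under $v$. By Ramsey's theorem, some infinite set $J$ is homogeneous for the finitely many colorings that come from $\Phi_d$. Give each shape its color on $J$.

Every formula in $\Phi_d$ has the same shape as a formula in $\Phi_d$ whose second indices lie in $J$. The table gives the two formulas the same value. On the second it agrees with $v$, so that value is true. ∎

If one-way functions exist, then there are pseudorandom functions (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999) and signature schemes that are existentially unforgeable under adaptive chosen-message attack (Rompel 1990). By standard constructions (Goldreich 2001, 2004), we can assume that both accept inputs of any length, and that signing is deterministic, stateless, and always correct.

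We add to each verification key an index in $\{1,\dots,k\}$, which verification ignores. It is obtained by reducing $\lceil\log_2k\rceil$ random bits modulo $k$, so each index has probability greater than $1/(2k)$. We identify the key having index $i$, whose remaining bits code the number $j$, with the nonce $r_{i,j}\in X$.

We need a deterministic version of the certificate-chain construction of append-only signatures (Kiltz et al. 2005). Let $F$ be a pseudorandom function with outputs of suitable length. For a *seed* $z\in\{0,1\}^n$, let $(vk_z,sk_z)$ be the key pair generated with coins $F_z(0)$. Given a key $vk_0$ and strings $u_1,\dots,u_l$, a *token* for $(vk_0;u_1,\dots,u_l)$ is a tuple
$$(vk_1,\sigma_1,\dots,vk_l,\sigma_l,z)$$
such that $vk_z=vk_l$ and each $\sigma_i$ is a valid signature on $(u_i,vk_i)$ under $vk_{i-1}$. In particular, $z$ alone is a token for $vk_z$ and the empty sequence.

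To *append* $u$ to a token, compute the seed $z'=F_z(1,u)$, add $vk_{z'}$ and the signature on $(u,vk_{z'})$ under $sk_z$, and replace $z$ by $z'$. The result is always a token for the extended sequence.

**Lemma 3.5:** *Fix a constant $D$, and choose a seed $z$ at random. A probabilistic polynomial-time machine is given $vk_z$. It may adaptively request, for any sequence of length at most $D$, the token obtained from $z$ by appending that sequence. It wins if it outputs a token for $vk_z$ and a sequence $\mathbf u$ of length at most $D$, without having requested any prefix of $\mathbf u$ (including $\mathbf u$ and the empty sequence). Then it wins with negligible probability.*

**Proof:** We use induction on $D$. We can assume that the empty sequence is never requested. Then $z$ is used only as a key for $F$, and winning is efficiently testable. So replacing $F_z$ by a random function changes the probability of winning negligibly. After this replacement, $(vk_z,sk_z)$ is a properly generated key pair, and the seeds $F_z(1,u)$ are independent and uniform.

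If the machine wins with $\mathbf u$ empty, it has found a seed generating $vk_z$, so it can sign any message. This has negligible probability, which settles the case $D=0$. If it wins with $\mathbf u$ nonempty, and $(u_1,vk_1)$ was never signed under $sk_z$ in answering a request, it has again produced a forgery.

In the remaining case, some request began with $u_1$, and $vk_1=vk_{z'}$ for $z'=F_z(1,u_1)$. We can then win the experiment for $D-1$. Guess which of the polynomially many requests is the first to begin with $u_1$, and let the unknown seed of that experiment play the role of $z'$. Generate $(vk_z,sk_z)$ and all other seeds directly, and forward the tails of the requests that begin with $u_1$. If the guess is right, deleting $vk_1$ and $\sigma_1$ from the output gives a winning token. By the induction hypothesis, this case too has negligible probability. ∎

We can now carry out the key step.

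**Theorem 3.6:** *Suppose that one-way functions exist, $\Delta$ is r.e., and $\Delta\nvdash G$. Then there are an implementation $I$ and a deterministic adversary $A$ such that $I\models^{sp}H$ for all $H\in\Delta$, and $\mathrm{Adv}_G(A,n)\ge(2k)^{-k}$ for all sufficiently large $n$.*

**Proof:** We may assume that $n\ge2$.

*Representing terms.* A *signed term* is a ground term $T$ over $X$, together with a token for each occurrence of a nonce in $T$. The token for an occurrence of $x$ must be a token for $(x;T_1,\dots,T_l)$, where $T_1,\dots,T_l$ are the successively larger subterms of $T$ that properly contain this occurrence. So a signed term of depth 0 is given by a seed $z$, and its term is $vk_z$.

Encode a signed term of depth 0 by its seed. Encode one of depth $e\ge1$ in some standard way, padded to length greater than $n^e$. Read every string that is not an encoding as the seed $0^n$. Every string $w$ can now be read as a signed term in polynomial time. Write $[w]$ for the underlying term.

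*The implementation.* For each function symbol $f$ of $\mathcal T^*$, the algorithm on input $w_1,\dots,w_p$ forms the term $T=f([w_1],\dots,[w_p])$. It appends $T$ to all the tokens of its arguments, and returns the encoding of the resulting signed term. This takes polynomial time, padding included, since
$$n^{\mathrm{depth}(T)}\le n\cdot\max(1,|w_1|,\dots,|w_p|).$$
By construction,
$$[f(w_1,\dots,w_p)]=f([w_1],\dots,[w_p]).\tag{1}$$

For the predicates, consider the procedure that finds a $d$-template by exhaustive search for $d=0,1,2,\dots$ in turn. Run it for $n$ steps, and take the last template found, say a $d(n)$-template. By Lemma 3.4, $d(n)\to\infty$. The algorithm for $P$ returns the value that this template gives to the shape of $P([w_1],\dots,[w_p])$. It returns false if there is no such value. Let $I$ consist of the algorithms for the symbols in $\mathcal T$.

*The attack.* In round $i$, the adversary $A$ applies the algorithm for $a_i$ to the messages received so far. Let $z_1,\dots,z_k$ be the values of $r_1,\dots,r_k$. Since $F$ is pseudorandom, for large $n$ the probability that $vk_{z_i}$ has index $i$ for every $i$ is at least $(2k)^{-k}$. In that event, (1) shows that $\psi$ has the value that the template gives to some $\psi^*_{\mathbf j}$. That value is false.

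*The assumptions.* Fix $H\in\Delta$ and an adversary $B$ running in time $n^c$. Let $t_i=[w]$, where $w$ is the $i$th reply of $B$. Because of the padding, $t_i$ has depth at most $c$. Hence all the terms arising in the experiment have depth at most some constant $D$. Let $x_1,\dots,x_h$ be the verification keys of the seeds chosen for the nonces of $H$. Call $[w]$ a *message term* if $w$ is a message. We claim that, except with negligible probability,

1. $x_1,\dots,x_h$ are distinct; and
2. every occurrence of an $x_j$ in $t_i$ lies within, or is itself, an occurrence of a message term from rounds $1,\dots,i$.

The first claim follows from Lemma 3.5 with $D=0$, applied to the machine that outputs a random seed.

For the second, fix a nonce $r$ of $H$, with seed $z$ and key $x=vk_z$. The experiment can be simulated exactly by a machine as in Lemma 3.5, which chooses the other nonces itself. Suppose that it must send the value of a term $u$. If $u$ is an adversary variable, it repeats that reply. Otherwise, it computes the message term by (1). It obtains the token for each occurrence of $r$ in $u$ by a request. It obtains every other token by appending to a seed that it chose, or to a token read from a reply of $B$.

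Each nonempty sequence requested in this way ends with a message term. The empty sequence is requested only if $x$ itself is a message term. Now suppose that an occurrence of $x$ in $t_i$ violates the second claim. The $i$th reply then provides a token for $(x;T_1,\dots,T_l)$, where none of $x,T_1,\dots,T_l$ has so far been a message term. No prefix of this sequence has been requested, so the machine can stop and win. By Lemma 3.5, this happens with negligible probability. Summing over the nonces of $H$ proves the claim.

When both claims hold, each $t_i$ is built from the message terms of rounds $1,\dots,i$ and nonces other than $x_1,\dots,x_h$. By (1), the final condition of $H$ then has the value that the template gives to an instance of $H$ in which every $t_i$ has depth at most $c$. For large $n$, all such instances are in $\Phi_{d(n)}$, so the condition is true. Thus $\mathrm{Adv}_H(B,n)$ is negligible. ∎

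**Theorem 3.7:** *If one-way functions exist and $\Delta$ is r.e., then the following are equivalent:*

*(a) $\Delta\vdash G$;*

*(b) $\Delta\models G$;*

*(c) $\Delta\models^{sp}G$.*

**Proof:** By Lemma 3.2, (a) implies (b) and (c). If (a) fails, the implementation in Theorem 3.6 satisfies $\Delta$ under both semantics and $G$ under neither. ∎

The cryptographic hypothesis cannot be weakened.

**Theorem 3.8:** *If one-way functions do not exist, there are a finite $\Delta$ and a statement $G$ such that $\Delta\models G$ and $\Delta\models^{sp}G$, but $\Delta\nvdash G$.*

**Proof:** Let $G$ be $\mathit{true}\to\mathit{false}$, and let $\Delta$ consist of
$$\mathit{true}\to P(f(r),r)\qquad\text{and}\qquad\forall y\triangleleft f(r)\,(\mathit{true}\to\neg P(f(r),y)).$$
Declare $P(t,t')$ true exactly if $t$ is the term $f(t')$. This makes every instance true, since a term built from $f(r)$ and other nonces is not $r$. PROP preserves truth. So does FORK, since the assignment is invariant under injective renaming. Thus $\Delta\nvdash G$.

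Now suppose that $I$ satisfies the first statement, under either semantics. Consider the function mapping $r\in\{0,1\}^n$ to $(1^n,f(r),b)$, where $b$ is the truth value of $P(f(r),r)$. If there are no one-way functions, there are no weak ones either (Yao 1982; see Goldreich 2001). So some efficient algorithm inverts this function with probability at least $1/2$ for infinitely many $n$. The adversary that runs it on $(1^n,f(r),\mathit{true})$ has advantage at least $1/2-o(1)$ against the second statement for those $n$. Hence no implementation satisfies $\Delta$, and both entailments hold vacuously. ∎

### 3.2 Reasoning with Identity

For exact implementations, we add two axioms.

**EQ.** $\Delta\hookrightarrow\theta$, if $\theta$ is a ground instance of reflexivity, symmetry, or transitivity of $=$, or of the congruence axiom for a symbol of $\mathcal T^*$.

**NEW.** $\Delta\hookrightarrow r\ne r'$, if $r$ and $r'$ are distinct nonces.

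Write $\vdash_=$ for derivability in the extended system. Note that EQ includes congruence for the symbols $a_i$. It says that an adversary cannot tell equal messages apart, which may be false if a value has several representations.

**Theorem 3.9:** *For every set $\Delta$ of statements, the following are equivalent:*

*(a) $\Delta\vdash_=G$;*

*(b) $\Delta\models G$ for exact implementations, relative to every oracle;*

*(c) $\Delta\models^{sp}G$ for exact implementations, relative to every oracle.*

**Proof:** In an exact implementation, EQ has error 0 and NEW has error $2^{-n}$. So (a) implies (b) and (c), as in Lemma 3.2.

Suppose that (a) fails. The proof of Lemma 3.3 gives an assignment that satisfies $\Phi$, EQ, and NEW. Take the quotient of the ground terms over $X$ by $=$. This is a $\mathcal T^*$-structure $\mathcal M$ that satisfies $\Phi$, and in which the members of $X$ are distinct elements. Call these elements *generators*.

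Fix $n$. Choose a constant $b\ge1$ such that, for all $\ell$, there are at most $2^{b(\ell+1)}$ ways of applying a function symbol to arguments from a set of size $2^{\ell+1}$. Let $\lambda(\ell)=n+b(\ell+1)$. We choose disjoint sets $E_0,E_1,\ldots\subseteq\mathcal M$ in order, with $|E_\ell|=2^\ell$. Into $E_{\lambda(\ell)}$ put all values, not already placed, of function symbols at arguments in $E_0\cup\dots\cup E_\ell$. Fill all remaining places with unused generators, in such a way that $E_n$ has at least $\lfloor2^n/k\rfloor$ generators with each first index. The union of these sets is a substructure of $\mathcal M$. If $\ell\le n$, then $E_\ell$ contains only generators. If $\ell>n$, it contains at most $2^{\ell-n}$ other elements.

Let $\pi_n$ map $\{0,1\}^\ell$ onto $E_\ell$ by a uniformly random bijection, independently for all $n$ and $\ell$. Given $1^n$, a symbol of $\mathcal T^*$, and arguments, the oracle decodes the arguments by $\pi_n$ and evaluates the symbol in $\mathcal M$. It returns the truth value or the encoding of the result. Its answers have linear length, so querying it gives a polynomial-time implementation. This implementation is exact. The adversary that replies using $a_1,\dots,a_m$ has advantage at least $(2k)^{-k}$ against $G$ for large $n$, whatever the bijections are.

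Now fix $H\in\Delta$, with $h$ nonces, and an adversary $B$. Fix $n$ and all $\pi_{n'}$ with $n'\ne n$. The elements $x_1,\dots,x_h$ denoted by the nonces are uniform in $E_n$, and independent of each other and of $\pi_n$. So we may choose them first, and let the challenger compute in $\mathcal M$, using $\pi_n$ only to encode messages and decode replies. They are distinct except with probability at most $h^22^{-n}$.

Sample $\pi_n$ as it is needed. At most $Q$ of its values are ever fixed, where $Q$ is polynomial in $n$. Say that $B$ *guesses* a string if it uses it, as an argument in a query with parameter $n$ or as a reply, before its image is fixed. If the string has length $\ell$, its image is then uniform among the unassigned elements of $E_\ell$. The guess is *lucky* if this image is one of the $x_j$ or is not a generator. For large $n$, the probability of this is 0 if $\ell<n$, at most $h/(2^n-Q)$ if $\ell=n$, and at most $2^{\ell-n}/(2^\ell-Q)\le1/(2^n-Q)$ if $\ell>n$.

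Suppose that the $x_j$ are distinct and that no guess is lucky. Each string whose image has been fixed is a message, a guess, or an oracle answer to $B$. By induction on time, its image is the value of a term built from the messages so far and generators other than the $x_j$. So the final condition of $H$ has the value in $\mathcal M$ of an instance of $H$, and is true.

Thus the expectation of $\mathrm{Adv}_H(B,n)$ over the oracle is at most $n^{O(1)}2^{-n}$. By Markov's inequality and the Borel–Cantelli lemma, with probability 1 we have $\mathrm{Adv}_H(B,n)\le2^{-n/2}$ for all large $n$. There are only countably many pairs $(H,B)$, so some oracle has this property for all of them. Relative to that oracle, both entailments fail. ∎

### 3.3 Quantitative Reasoning

We assume that a derivation records, at each use of INST, the statement used and the construction of the terms $t_i$. Its *forking depth* is the greatest number of uses of FORK on a path from an axiom to the conclusion.

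**Theorem 3.10:** *Given a derivation of $G$ from $\Delta$ with forking depth $d$, we can compute in polynomial time an integer $C$, statements $H_1,\dots,H_q\in\Delta$, and reductions $B_1,\dots,B_q$ such that, for every implementation, every adversary $A$, and every $n$,*
$$\mathrm{Adv}_G(A,n)\le C\eta^{1/2^d},\qquad\text{where }\eta=\max_j\mathrm{Adv}_{H_j}(B_j^A,n)$$
*(and $\eta=0$ if $q=0$). The number of times that $B_j$ runs $A$ or an algorithm of the implementation is at most the size of the derivation. The same holds for $\vdash_=$ and exact implementations, with $\eta$ replaced by $\max(\eta,2^{-n})$.*

**Proof:** Let the $B_j$ be the machines that Lemma 3.2(a) gives for the uses of INST. We label each line $\theta$ with a pair $(C',d')$ such that $\mathrm{err}(\theta)\le C'\eta^{1/2^{d'}}$. Axioms get $(1,0)$. For PROP, add the constants of the premises and take the maximum of their depths; this is correct since $\eta\le1$. For FORK, replace $(C',d')$ by $(\lceil\sqrt{C'}\,\rceil,d'+1)$. The labels have polynomially many bits, and the label of $\psi^*$ gives the bound. ∎

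A designer who wants the goal to fail with probability at most $\delta$ therefore needs the assumptions to hold, against the machines $B_j^A$, with error at most $(\delta/C)^{2^d}$. By Theorems 3.7 and 3.9, such a bound exists for every entailment that those theorems cover, however it was originally established. The original argument may have run the adversary polynomially many times, or have inspected its code. A reduction with constantly many black-box calls still exists, and for r.e. $\Delta$ it can be found by searching for a derivation.

The root cannot be avoided. Let $H$ be $\mathit{true}\to\neg(P(r_1)\wedge\dots\wedge P(r_e))$, and let $G$ be $\mathit{true}\to\neg P(r)$. Then $\{H\}\vdash G$, and $\mathrm{Adv}_H=(\mathrm{Adv}_G)^e$ in every implementation. Taking $P$ to hold only of $0^n$, we see that every derivation has $2^d\ge e$. So FORK is not redundant, and no fixed forking depth suffices.

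## 4 Indistinguishability

We now allow one further statement, $f(r)\sim r$. It holds under $\models$ if, for every probabilistic polynomial-time $D$, the difference $|\Pr[D(1^n,f(r))=1]-\Pr[D(1^n,r)=1]|$ tends to 0. It holds under $\models^{sp}$ if this difference is always negligible.

The statement makes $f$ behave like a measure-preserving map, so that a form of Poincaré recurrence applies. Recurrence lets us say that something happens after finitely many steps, and this destroys axiomatizability.

We treat the two semantics together. For $\models$, *small* means tending to 0, and a *bound* is a constant power of two. For $\models^{sp}$, small means negligible, and a bound is a polynomially bounded function $L(n)$, computable in time polynomial in $n$, whose values are powers of two.

For $x\in\{0,1\}^n$, let $g(x)=f(x)$ if $|f(x)|=n$, and let $g(x)=x$ otherwise. Given independent nonces $r$ and $r'$, let $x_i=g^i(r)$ and $x'_j=g^j(r')$.

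**Lemma 4.1:** *Suppose that $f(r)\sim r$ holds, $L$ is a bound, and $\theta$ and $S$ are polynomial-time tests.*

*(a) If $\Pr[\neg\theta(r,r')]$ is small then, except with small probability, we have $\theta(x_i,x'_j)$, $f(x_i)=x_{i+1}$, and $f(x'_j)=x'_{j+1}$ for all $i,j<L$.*

*(b) $\Pr[S(x_0)\wedge\neg S(x_1)\wedge\dots\wedge\neg S(x_L)]$ is at most $1/L$ plus a small quantity.*

**Proof:** A distinguisher can test length, so $\Pr[|f(r)|\ne n]$ is small, and $g(r)\sim r$. Let $J$ and $J'$ be independent and uniform in $\{0,\dots,L-1\}$. Given $D$, let $D'$ on input $x$ choose $J$ and $J'$, and output $D(g^{J'}(x))$ if $J'<J$ and 0 otherwise. The sum over $J'$ telescopes, giving
$$\Pr[D'(g(r))=1]-\Pr[D'(r)=1]=\tfrac1L\big(\Pr[D(x_J)=1]-\Pr[D(r)=1]\big).$$
Thus $x_J\sim r$. Applying this to each coordinate in turn, we see that $(x_J,x'_{J'})$ is indistinguishable from $(r,r')$.

For (a), add to $\theta$ the condition that $f$ maps both arguments to strings of length $n$. The probability of a failure at some $i,j<L$ is at most $L^2\Pr[\neg\theta(x_J,x'_{J'})]$, which is small.

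For (b), let $E(x)$ say that $S$ holds of $x$ but of none of $g(x),\dots,g^L(x)$. The events $E(x_0),\dots,E(x_{L-1})$ are mutually exclusive, so $\Pr[E(x_J)]\le1/L$. Since $E$ is a polynomial-time test and $x_J\sim r$, the claim follows. ∎

Let $M$ be a deterministic Turing machine that runs forever on an initially blank one-way tape and has a distinguished state. Let $K_M$ be the set of $h\ge1$ such that $M$ is in that state at time $h-1$. We can make $M$ enter the state once for each element of a given r.e. set. So emptiness of $K_M$ is $\Pi^0_1$-complete, and finiteness of $K_M$ is $\Sigma^0_2$-complete.

**Theorem 4.2:** *Let $G$ be $\mathit{true}\to\neg S(r)$. From $M$ we can compute finite sets $\Delta_M$ and $\Delta_M'$, each consisting of $f(r)\sim r$ and statements without quantifiers, such that*

*(a) $\Delta_M\models G$ iff $\Delta_M\models^{sp}G$ iff $K_M$ is empty;*

*(b) $\Delta'_M\models G$ for every $M$, while $\Delta'_M\models^{sp}G$ iff $K_M$ is finite.*

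*Thus, when the finite vocabulary is part of the input, neither entailment relation is r.e., the relation $\models^{sp}$ is $\Sigma^0_2$-hard, and the two relations differ.*

**Proof:** We use the standard encoding of computations by tilings. A tile records the contents of a tape cell and its two neighbors, including the head and state, with a special symbol for a neighbor beyond the border. Horizontally adjacent tiles must overlap consistently. Vertically adjacent tiles must follow the transition function, without the head crossing a border. Tiles on the left and right borders have the special symbol on the appropriate side. Tiles on the bottom border describe the initial configuration. Tiles on the top border show no state but the distinguished one.

If a rectangle of height $h$ can be tiled, then $h\in K_M$. Conversely, if $h\in K_M$, the $h\times h$ square has a tiling computable in time polynomial in $h$. We add an *idle* tile, which matches only itself and is allowed on no border. This affects neither fact.

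Take a binary predicate for each tile. Besides $f(r)\sim r$, the set $\Delta_M$ contains $\mathit{true}\to\theta$ for each of the following conditions $\theta$:

- there is exactly one tile at $(r,r')$;
- if $\neg S(f(r))$, it matches the tile at $(f(r),r')$ horizontally;
- if $\neg S(f(r'))$, it matches the tile at $(r,f(r'))$ vertically;
- if $S(r)$, $S(f(r))$, $S(r')$, or $S(f(r'))$, then it is allowed on the left, right, bottom, or top border, respectively.

For $\Delta'_M$ we add four conditions that describe a binary counter that never overflows:
$$S(r')\Rightarrow \mathit{Carry}(r,r'),$$
$$\mathit{Bit}(f(r),r')\Leftrightarrow(\mathit{Bit}(r,r')\oplus \mathit{Carry}(r,r')),$$
$$\neg S(f(r'))\Rightarrow\big(\mathit{Carry}(r,f(r'))\Leftrightarrow(\mathit{Bit}(r,r')\wedge \mathit{Carry}(r,r'))\big),$$
$$S(f(r'))\Rightarrow\neg(\mathit{Bit}(r,r')\wedge \mathit{Carry}(r,r')).$$

Suppose that an implementation satisfies $\Delta_M$ but not $G$. Then $\Pr[S(r)]\ge\delta$ for infinitely many $n$, where $\delta$ is a positive constant in the case of $\models$, and $\delta=n^{-c}$ in the case of $\models^{sp}$. Choose a bound $L\ge4/\delta$, and let $L'\ge L$ be any bound.

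By Lemma 4.1(b) and independence, for infinitely many $n$ the following event has probability at least $\delta^2/4$: both $S(x_0)$ and $S(x'_0)$ hold, and so do $S(x_w)$ and $S(x'_h)$ for some $w,h\in\{1,\dots,L\}$. By Lemma 4.1(a), this event contains, for some $n$, an outcome in which all the conditions hold at $(x_i,x'_j)$ for all $i,j<L'$, and $f$ agrees with $g$ at these points. In that outcome, take $w$ and $h$ least. The tiles at $(x_i,x'_j)$, for $i<w$ and $j<h$, tile a rectangle. So $h\in K_M$. This proves both entailments in (a) when $K_M$ is empty.

Suppose that the implementation also satisfies $\Delta'_M$, and include the counter conditions in the argument above. For $\models$, take $L'=2^L$. For $\models^{sp}$ with $K_M$ finite, take $L'$ to be the maximum of $L$ and the numbers $2^{h'}$ for $h'\in K_M$. In either case $L'\ge2^h$. Let
$$N_i=\sum_{j<h}\mathit{Bit}(x_i,x'_j)\,2^j .$$
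The counter conditions give $N_{i+1}=N_i+1$ for all $i<2^h$. This is impossible, since $0\le N_i<2^h$ for all $i$. So the entailments asserted in (b) hold.

It remains to construct the countermodels. Identify $\{0,1\}^n$ with $\{0,\dots,2^n-1\}$, and let $f(x)=x+1\bmod2^n$. Then $f(r)$ is exactly uniform. Given $h\in K_M$, let $S$ hold of the multiples of $h$. Put at $(x,x')$ the tile in position $(x\bmod h,\ x'\bmod h)$ of the $h\times h$ square. All the tiling conditions hold unless $r$ or $r'$ is $2^n-1$, and $\Pr[S(r)]\ge1/h$. Using one fixed $h\in K_M$ for all $n$ completes the proof of (a).

For (b), suppose that $K_M$ is infinite. We can test whether $n\in K_M$ in time polynomial in $n$. If $n\notin K_M$, use the idle tile everywhere, and make $S$, $\mathit{Bit}$, and $\mathit{Carry}$ false. If $n\in K_M$, use the construction above with $h=n$. Let $\mathit{Bit}(x,x')$ be bit number $x'\bmod n$ of $x$, and let $\mathit{Carry}(x,x')$ say that all the lower bits of $x$ are 1. Again, all the conditions hold unless $r$ or $r'$ is $2^n-1$. So every assumption has error at most $2^{1-n}$, while $\Pr[S(r)]\ge1/n$ for infinitely many $n$. ∎

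The statements in Theorem 4.2 can be written as ground formulas of the logic of Bana and Comon-Lundh (2014). Use uninterpreted Boolean function symbols for the predicates, and write $\theta\sim\mathit{true}$ for $\mathit{true}\to\theta$. It follows that no effective proof system captures validity in all computational models of that logic, even for ground Horn formulas. The last countermodel also shows that an entailment under $\epsilon$-semantics need not have any bound of the form in Theorem 3.10 once indistinguishability is allowed.

One case is left open by Section 3: exact implementations without oracles. With identity, a statement can say that two parties compute the same string, and another can say that an eavesdropper cannot. We therefore expect completeness in that case to require more than one-way functions. It would be interesting to know whether some standard cryptographic assumption suffices.
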